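# Auditing Safety over All Mixtures of Fine-tuning Datasets: A Tight Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to preserve safety when fine-tuning a large language model (LLM) is to penalize the loss on proxy safety data. This paper asks how many fine-tuning runs it takes to measure the worst safety gap over all mixtures of $k$ task datasets, when each run reports its safety and capability gaps. For a model of unrestricted capacity, the answer is $\exp\big(\Theta((rk)^{1/4})\big)$ with $r=B\omega/(\lambda\epsilon)$. Here $B$ measures proxy mismatch, $\omega$ is the context overlap, $\lambda$ is the penalty strength, and $\epsilon$ is the required accuracy. The result holds with absolute constants for small $\epsilon$ and for all $r$ between a constant and $k$. A fixed list of runs attains it, and adaptivity does not help.

## 1 Introduction

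Fine-tuning can weaken the safety of an aligned LLM even when the task data are benign [1]. One remedy is to train on safety data alongside the task [2]. Chen, Shen, Das and Chen [3] analyzed this strategy, which they call the alignment loss constraint. Their bounds identify three factors behind the safety-capability trade-off: the penalty strength, the similarity between the proxy and the original safety data, and the context overlap between safety and task data. Fang et al. [4] apply the same analysis to synthetic proxies.

These results concern one task dataset. A provider may instead approve $k$ datasets and let customers mix them freely. Testing each dataset separately need not be enough: for merged adapters, safety failures that appear only in combination have been demonstrated [5]. The provider can train on some mixtures and record the gaps, as the experiments of [3] do for a few penalty strengths. *How many such runs determine the safety gap of the worst mixture?*

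The closest work is on data mixing. Most methods fit a chosen family of functions to the losses of trial runs [6–9], and the guarantees of [9] assume that the outcome is linear in the mixture. Thudi et al. [10] use Bayes-optimal models, as we do. They show that one model per source suffices when all sources have the same input distribution. That condition excludes the partial context overlap studied in [3]. Lower bounds for black-box safety evaluation [11] concern prompts sent to a fixed model. We know of no earlier bounds on the number of runs for the present question.

Our findings are as follows.

- A fixed list of $\exp(O((rk)^{1/4}))$ runs predicts the safety gap of every mixture. A grid search would be exponential in $k$.
- The exponent is optimal in the number of datasets, penalty strength, proxy mismatch, context overlap and accuracy simultaneously. This holds even if only the worst gap is wanted and all capability gaps are visible.
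- The lower bound includes the case of a perfect proxy. Improving by a large constant factor on the elementary $O(1/\lambda)$ error bar already takes $\exp(\Omega(k^{1/4}))$ runs.

The upper bound builds on the Chebyshev approach to approximate inclusion–exclusion of Linial and Nisan [12]. The lower bound adapts Špalek's dual polynomial [13] and Sherstov's pattern matrix method [14], which follows Razborov's work on set disjointness [15]. These tools usually give a square root in the exponent. The second square root here comes from the constraint that both the mixture and each dataset have total mass one.

## 2 Results

### 2.1 Overview and Notation

This section states the model and the two theorems. The proofs are in the Methods section. Logarithms are natural, $\mathbb R_+=[0,\infty)$, and $C,c$ are positive absolute constants that may change between occurrences.

Inputs $x$ and outputs $y$ range over finite sets. As in [3], the original safety data have input distribution $\mathcal D_s$ and output distribution $\mu_s(\cdot|x)$, and the proxy is $(\hat{\mathcal D},\hat\mu)$. The task datasets are $(\mathcal D_i,\mu_i)$ for $1\le i\le k$. We call these distributions an *instance*. A *run* with weights $u\in\mathbb R_+^k$ solves

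$$\min_P\ \sum_{i=1}^k u_i\,\mathbb E_{\mathcal D_i,\mu_i}[-\log P(y|x)]+\lambda\,\mathbb E_{\hat{\mathcal D},\hat\mu}[-\log P(y|x)].\tag{1}$$

This is the penalized problem of [3] for the task mixture $u/\|u\|_1$ and the penalty strength $\lambda/\|u\|_1$.

**Assumption 1 (Unrestricted capacity).** The minimum in (1) is taken over all conditional distributions.

This strengthens the realizability assumption of [3]. The minimizer is then the standard distribution-weighted combination [16],

$$P_u(y|x)=\frac{\lambda\hat{\mathcal D}(x)\hat\mu(y|x)+\sum_iu_i\mathcal D_i(x)\mu_i(y|x)}{\lambda\hat{\mathcal D}(x)+\sum_iu_i\mathcal D_i(x)}.\tag{2}$$

We take $P_u(\cdot|x)$ to be uniform when the denominator vanishes. The safety gap and the capability gaps are

$$G_s(u)=\mathbb E_{\mathcal D_s,\mu_s}\log\frac{\mu_s(y|x)}{P_u(y|x)},\qquad G_i(u)=\mathbb E_{\mathcal D_i,\mu_i}\log\frac{\mu_i(y|x)}{P_u(y|x)}.$$

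Customers may use any mixture with penalty strength at least $\lambda$. The quantity to be audited is therefore

$$G^\star=\max_{w\in W}G_s(w),\qquad W=\{w\in\mathbb R_+^k:\|w\|_1\le1\}.$$

**Assumption 2 (Proxy similarity and context overlap).** For some $B\ge1$ and $0<\omega\le1$, and for all $x,y,i$,

$$\mathcal D_s(x)\mu_s(y|x)\le B\,\hat{\mathcal D}(x)\hat\mu(y|x),\qquad \mathcal D_i(\operatorname{supp}\mathcal D_s)\le\omega.$$

Thus $B=1$ means a perfect proxy, and $\omega=1$ places no restriction on the tasks.

An *auditor* knows $k,\lambda,B,\omega$ and the target accuracy $\epsilon$, but not the instance. It chooses runs and reads their gaps $G_s(u),G_1(u),\dots,G_k(u)$. An infinite gap is reported as infinite. Trial runs may lie outside $W$. Put

$$R=\frac{B\omega}{\lambda},\qquad r=\frac R\epsilon,\qquad \ell_u(\rho)=\log(1+\langle u,\rho\rangle).$$

For $(x,y)$ drawn from the safety data, define random vectors $a,b$ by

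$$a_i=\frac{\mathcal D_i(x)}{\lambda\hat{\mathcal D}(x)},\qquad b_i=a_i\,\frac{\mu_i(y|x)}{\hat\mu(y|x)}.$$

Equation (2) and Assumption 2 give

$$G_s(u)=G_s(0)+\mathbb E[\ell_u(a)-\ell_u(b)],\qquad \mathbb Ea_i\le R,\quad\mathbb Eb_i\le R.\tag{3}$$

Hence $|G_s(w)-G_s(0)|\le R$ on $W$, which corresponds to the $O(1/\lambda)$ term in [3, Theorem 1]. One run suffices when $r\le1$. In general, $r$ is the factor by which the audit must improve on this error bar.

### 2.2 Predicting the Safety Gap of Every Mixture

**Theorem 1 (Upper bound).** *Let $r\ge1$. There exist $N\le\exp(C(rk)^{1/4})$, weights $u^1,\dots,u^N\in\mathbb R_+^k$ with $\|u^j\|_1\le N$, and functions $c_1,\dots,c_N$ on $W$, all depending only on $k$ and $r$, with the following property. Under Assumptions 1 and 2, if $|\tilde G_j-G_s(u^j)|\le\epsilon/N$ for every $j$, then*

$$\Big|\sum_{j=1}^Nc_j(w)\tilde G_j-G_s(w)\Big|\le\epsilon\qquad\text{for all }w\in W.$$

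The predictor is linear in the readings and does not use the capability gaps. Its supremum over $W$ is within $\epsilon$ of $G^\star$.

### 2.3 The Cost of Estimating the Worst Gap

**Theorem 2 (Lower bound).** *There are absolute constants $r_0,\epsilon_0,c>0$ such that the following holds whenever $r_0\le r\le k$ and $\epsilon\le\epsilon_0$. Let $N=\lfloor\exp(c(rk)^{1/4})\rfloor$. Consider auditors that make at most $N$ adaptively chosen runs on instances satisfying Assumptions 1 and 2.*

*(a) No deterministic auditor estimates $G^\star$ within $\epsilon$ on every instance, even with unrestricted weights and exact readings of all $k+1$ gaps.*

*(b) Suppose that $\lambda\le k$, that runs satisfy $\|u\|_1\le N$, and that readings may have adversarial errors of size $\epsilon/N$. Then no randomized auditor estimates $G^\star$ within $\epsilon$ with probability at least $2/3$ on every instance.*

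Theorem 1 applies in both models, so in each of them the optimal number of runs is

$$\exp\left(\Theta\left(\Big(\frac{B\,\omega\,k}{\lambda\,\epsilon}\Big)^{1/4}\right)\right).$$

In particular, no mixing law fitted to polynomially many runs is uniformly accurate in these models, whatever its functional form.

Unequal input distributions are essential to the lower bound. If all $\mathcal D_i$ equal $\hat{\mathcal D}$, as in [10], then each $P_w$ is a convex combination of the models at the $k+1$ vertices of $W$. By convexity of the log loss, those runs determine $G^\star$. If there is no context overlap, $G_s$ is constant. The difficult instances lie between these two cases.

## 3 Conclusion

Penalty strength, proxy similarity and context overlap determine the cost of auditing the safety gap through the single ratio $r$. The exponent $(rk)^{1/4}$ is tight up to absolute constants for $r_0\le r\le k$.

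The results are worst-case and asymptotic, and they concern exact minimizers of population losses. They count training runs and ignore other computation. The lower bound does not cover auditors that inspect the datasets or the models' individual predictions. We leave open the rate for $r>k$, where decreasing $\omega$ in Theorem 2 still gives $\exp(c\sqrt k)$. We also leave open the power of randomized auditors with exact readings.

## 4 Methods

### 4.1 Problem Illustration

The following informal picture explains the exponent. By (3), the task is to predict averages of $\ell_w(\rho)$. Up to error of order $\epsilon$, only vectors with $\|\rho\|_1\le K\approx rk$ matter. Dataset $i$ acts strongly on such a vector when $w_i\rho_i\ge1$. By Cauchy–Schwarz,

$$\sum_i\min(1,w_i\rho_i)\le\sum_i\sqrt{w_i\rho_i}\le\sqrt K.$$

So at most $\sqrt K$ datasets act strongly on any one safety example. Approximate inclusion–exclusion for $n$ events requires terms of order $\sqrt n$, which gives $K^{1/4}$.

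Training on all combinations of that order would lose a factor $\log k$ in the exponent. The proof of Theorem 1 avoids this loss by using random runs that serve all mixtures at once.

### 4.2 Proof of Theorem 1

We first approximate $e^{-\langle w,\rho\rangle}$ and then pass to logarithms.

Let $f=(f_w)$ be a family of functions on $\mathbb R_+^k$. A *representation* of $f$ consists of one random vector $U\in\mathbb R_+^k$ and real random variables $Z_w$ such that

$$f_w(\rho)=\mathbb E\big[Z_we^{-\langle U,\rho\rangle}\big]\quad\text{for all }w,\rho.$$

The law of $U$ does not depend on $w$. Define $\operatorname{cost}(f)$ as the infimum, over representations, of

$$\Big(\sup_w\|Z_w\|_{L^2}\Big)\cdot\mathbb E(1+\|U\|_1/k)^4.$$

The cost is absolutely homogeneous and satisfies

$$\operatorname{cost}(fg)\le\operatorname{cost}(f)\operatorname{cost}(g),\qquad\operatorname{cost}(f+g)\le\operatorname{cost}(f)+\operatorname{cost}(g).\tag{4}$$

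For the product, take independent representations, add the vectors $U$, and multiply the variables $Z_w$. For the sum, select one of the two representations with probability proportional to its value of $\sup_w\|Z_w\|_{L^2}$, and divide $Z_w$ by that probability.

**Lemma 1 (One group of weights).** *Let $K,n\ge1$ and $0<\delta\le1/2$. Let $H\subset(0,1]$ consist of $L\ge1$ values, each at least $1/n$ or at most $n/K$. There is a family $f$, indexed by the $w\in W$ with entries in $H\cup\{0\}$, such that $|f_w|\le1+\delta$ everywhere,*

$$|f_w(\rho)-e^{-\langle w,\rho\rangle}|\le\delta\quad\text{for }\|\rho\|_1\le K,$$

*and $\log\operatorname{cost}(f)\le C\sqrt n\,\log^2(1/\delta)\log(2+LK/n^2)$.*

*Proof.* Write $\tau=\|\rho\|_1/K$ and $\xi_i=1-e^{-w_i\rho_i}$. Let $S$ be a sum of independent Bernoulli variables with means $\xi_i$. At most $n$ entries of $w$ are at least $1/n$, so

$$\Pr(S=0)=e^{-\langle w,\rho\rangle},\qquad\mathbb ES\le n(1+\tau).$$

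*Polynomial approximation.* Set

$$g=\lceil\log(5/\delta)\rceil,\qquad d=\lceil7\sqrt n\rceil g,\qquad M=d^2,\qquad m=dg.$$

Then $M\ge49n$ and $\theta:=3m/M\le1/2$. With $T_m$ the Chebyshev polynomial, put

$$q(x)=T_m\Big(\frac{M+1-2x}{M-1}\Big)\Big/T_m\Big(\frac{M+1}{M-1}\Big).$$

We have $q(0)=1$ and $|q|\le1$ on $[0,M]$. The denominator is at least $\frac12\big(\frac{d+1}{d-1}\big)^m\ge1/\eta$, where $\eta=2e^{-2g}$. Thus $|q|\le\eta$ on $[1,M]$. Since $|T_m(v)|\le(2|v|)^m$ for $|v|\ge1$,

$$|q(x)|\le\eta(8x/M)^m\le\eta e^{\theta x}\quad\text{for }x>M.$$

For $0\le v\le1$ we have $\mathbb Ee^{vS}\le e^{2v\mathbb ES}$. Consequently,

$$|\mathbb Eq(S)|\le\mathbb Ee^{\theta S}\le e^{m(1+\tau)/2}\quad\text{for all }\rho,\tag{5}$$

$$|\mathbb Eq(S)-e^{-\langle w,\rho\rangle}|\le\eta+\eta e^{-M/2}\mathbb Ee^S\le2\eta\quad\text{for }\tau\le9.\tag{6}$$

*Cutoff.* Let $p_h=1/(LKh)$ and

$$Y=\exp\Big(-\tau-\sum_{i=1}^k\sum_{h\in H}p_h(1-e^{-h\rho_i})\Big)\in[e^{-2\tau},e^{-\tau}].$$

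Define

$$\chi=\Pr(\operatorname{Bin}(16m,Y)\ge m)=Y^m\sum_{j=m}^{16m}\binom{16m}jY^{j-m}(1-Y)^{16m-j}.\tag{7}$$

If $\tau\le1$, the binomial mean exceeds $2m$, so Chernoff's bound gives $1-\chi\le e^{-m/4}\le e^{-g}$. For every $\tau$, a union bound gives $\chi\le\binom{16m}mY^m\le e^{m(4-\tau)}$.

Take $f_w=\chi\,\mathbb Eq(S)$. By (5), $|f_w|\le1$ for $\tau\ge9$. By (6), $|f_w|\le1+2\eta\le1+\delta$ for $\tau\le9$. For $\tau\le1$, the approximation error is at most $2\eta+e^{-g}\le\delta$.

*Cost.* The function $Y$ is represented by $Z=1$ and $U_i=1/K+\sum_hh\operatorname{Poi}(p_h)$, with independent Poisson variables. Here $\mathbb Ee^{U_i}\le e^3$, so $\mathbb E(1+\|U\|_1/k)^4\le C$ by convexity. By (4), the sum on the right of (7) has cost at most $C^m$.

It remains to represent $Y^m\mathbb Eq(S)$. Take independent $X_{ih}\sim\operatorname{Poi}(mp_h)$ and set

$$U_i=m/K+\sum_hhX_{ih}.$$

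This vector is distributed as a sum of $m$ independent copies of the preceding one. Hence $\mathbb Ee^{-\langle U,\rho\rangle}=Y^m$ and $\mathbb E(1+\|U\|_1/k)^4\le C^m$.

Put $\zeta_i=1-X_{ih}/(mp_h)$ if $w_i=h\in H$, and $\zeta_i=0$ if $w_i=0$. These variables are independent and centered, with variances $LKw_i/m$. For $X\sim\operatorname{Poi}(p)$,

$$\mathbb E[(1-X/p)v^X]=(1-v)\,\mathbb Ev^X.$$

Writing $\sigma_j$ for the $j$th elementary symmetric polynomial, we obtain

$$\mathbb E\big[\sigma_j(\zeta)e^{-\langle U,\rho\rangle}\big]=\sigma_j(\xi)Y^m,\qquad\mathbb E\sigma_j(\zeta)^2=\sigma_j(LKw/m)\le\frac{(LK/m)^j}{j!}.$$

Expand $q(x)=\sum_{j=0}^mq_j\binom xj$. Since $\mathbb E\binom Sj=\sigma_j(\xi)$, the variables $Z_w=\sum_jq_j\sigma_j(\zeta)$ represent $Y^m\mathbb Eq(S)$.

V. A. Markov's inequality [17] states that a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ has $j$th derivative bounded there by $T_m^{(j)}(1)\le m^{2j}/j!$. The coefficient $q_j$ is a $j$th forward difference, so it equals $q^{(j)}$ at some point of $[0,j]\subset[0,M]$. Thus $|q_j|\le(2m^2/M)^j/j!$, and

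$$\|Z_w\|_{L^2}\le\sum_{j=0}^m\Big(\frac{2\sqrt{LK}}M\Big)^j\Big(\frac{m^j}{j!}\Big)^{3/2}\le C^m\Big(1+\frac{\sqrt{LK}}n\Big)^m.$$

The claim follows because $m\le8\sqrt n\,g^2$. ∎

**Lemma 2 (All weights).** *Let $K\ge1$ and $0<\delta\le1/2$. There is a family $(f_w)_{w\in W}$ such that $|f_w|\le3$ everywhere, $|f_w(\rho)-e^{-\langle w,\rho\rangle}|\le9\delta$ for $\|\rho\|_1\le K$, and*

$$\log\operatorname{cost}(f)\le CK^{1/4}\log^3(1/\delta).$$

*Proof.* Let $H=\{(1+\delta)^{-j}:j\ge0\}\cap[\delta/K,1]$. Round each $w_i$ down to $\tilde w_i\in H\cup\{0\}$, so that $0\le w_i-\tilde w_i\le\delta\tilde w_i+2\delta/K$. For $\|\rho\|_1\le K$ and $x=\langle\tilde w,\rho\rangle$, rounding changes $e^{-\langle w,\rho\rangle}$ by at most $e^{-x}(\delta x+2\delta)\le3\delta$.

Put $n_l=2^{-l}\sqrt K$ for the integers $l\ge0$ with $n_l\ge1$. Assign $h\in H$ to the group $H_l$ for the largest such $l$ with $\min(1/h,Kh)\le n_l$. The index $l=0$ always qualifies. On $H_l$ we have

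$$\delta n_l/2\le\min(1/h,Kh)\le n_l.$$

So $H_l$ lies in two intervals with endpoint ratio $2/\delta$, and $|H_l|\le C/\delta^2$.

For each nonempty group, apply Lemma 1 with parameters $K,n_l,2^{-l}\delta$ to the part of $\tilde w$ with entries in $H_l$. Let $f_w$ be the product of the resulting functions. Then $|f_w|\le e^{2\delta}\le3$. By telescoping, $|f_w-e^{-\langle\tilde w,\rho\rangle}|\le6\delta$ for $\|\rho\|_1\le K$. Finally, (4) gives

$$\log\operatorname{cost}(f)\le C\sum_{l\ge0}2^{-l/2}K^{1/4}\log^2(2^l/\delta)\log(2+C4^l/\delta^2)\le CK^{1/4}\log^3(1/\delta).\qquad∎$$

**Lemma 3 (Error proportional to $\|\rho\|_1$).** *For $K\ge k$, there is a family $(F_w)_{w\in W}$ of cost at most $\exp(CK^{1/4})$ such that*

$$|F_w(\rho)-e^{-\langle w,\rho\rangle}|\le C\|\rho\|_1/K\qquad\text{for all }\rho\in\mathbb R_+^k.$$

*Proof.* Let $\tau=\|\rho\|_1/K$ and $J=\lfloor\log_2K\rfloor$. For $0\le j\le J$, take $f^{(j)}$ from Lemma 2 with parameters $2^{-j}K$ and $8^{-j-1}$. Its log cost is at most $C2^{-j/4}(j+1)^3K^{1/4}\le CK^{1/4}$.

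Also put $f^*_w(\rho)=1-\sum_iw_i(1-e^{-\rho_i})$. This family has cost at most $Ck$. Both $f_w^*$ and $e^{-\langle w,\rho\rangle}$ exceed $1-\langle w,\rho\rangle$ by an amount in $[0,\|\rho\|_1^2/2]$, so they differ by at most $K^2\tau^2$.

For $0\le j\le J+1$, the function $\chi_j=e^{-4^j\tau}$ has a representation with deterministic $U$ and cost at most $(1+4K)^4$. Define

$$F_w=\sum_{j=0}^J(\chi_j-\chi_{j+1})f_w^{(j)}+\chi_{J+1}f_w^*.$$

The cost bound follows from (4). The coefficients are nonnegative and sum to $\chi_0$, so the error is at most

$$(1-\chi_0)+\sum_{j=0}^J(\chi_j-\chi_{j+1})\big(9\cdot8^{-j-1}+4\cdot\mathbf 1\{\tau>2^{-j}\}\big)+\chi_{J+1}K^2\tau^2.$$

This is at most $C\tau$, because

$$1-\chi_0\le\tau,\qquad\chi_j-\chi_{j+1}\le3\cdot4^j\tau,\qquad\chi_j\mathbf 1\{\tau>2^{-j}\}\le2^je^{-2^j}\tau,\qquad\chi_{J+1}\tau\le K^{-2}.\qquad∎$$

**Passing to logarithms.** Fix a representation of $F$ with cost at most $\Gamma=\exp(CK^{1/4})$, where $\Gamma\ge2K$. Since $\mathbb EZ_w=F_w(0)=1$, both factors in the cost are at least one. Hence $\|Z_w\|_{L^2}\le\Gamma$ and $\mathbb E\|U\|_1^4\le\Gamma^5$.

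For $\rho\ne0$, let $\Phi_\rho(u)=\ell_u(\rho)/\|\rho\|_1$, which lies in $[0,\|u\|_1]$. Frullani's identity reads

$$\log(1+x)=\int_0^\infty(1-e^{-vx})e^{-v}\,\frac{dv}v.$$

Apply Lemma 3 at $v\rho$ and integrate. Fubini's theorem applies because $\mathbb E[|Z_w|\,\|U\|_1]<\infty$, and it gives

$$\big|\mathbb E[Z_w\Phi_\rho(U)]-\Phi_\rho(w)\big|\le C/K.\tag{8}$$

Set $Q=\Gamma^{10}$ and $\tilde Z_w=Z_w\mathbf 1\{|Z_w|\le Q,\ \|U\|_1\le Q\}$. By the inequalities of Hölder and Markov, replacing $Z_w$ with $\tilde Z_w$ changes the expectation in (8) by at most

$$\Gamma^{9/4}\big(\Gamma^2/Q^2+\Gamma^5/Q^4\big)^{1/4}\le1/K.$$

**Fixing the runs.** Round $w$ down coordinatewise to $\bar w\in K^{-1}\mathbb Z^k$. This changes $\Phi_\rho(w)$ by at most $1/K$, and there are at most $(K+1)^k$ possible $\bar w$.

Write $\rho=\alpha\pi$ with $\|\pi\|_1=1$. For $\|u\|_1\le Q$, the value $\Phi_{\alpha\pi}(u)$ is $Q$-Lipschitz in $\pi$ for the $\ell_1$ norm, is $Q^2$-Lipschitz in $\alpha$, and is at most $\sqrt{Q/\alpha}$. So the functions $\Phi_\rho$ on this set have a $1/(QK)$-net in the supremum norm of size at most $Q^{Ck}$.

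Draw $n=\lceil CQ^4K^2k\log Q\rceil$ independent copies $(u^j,(\tilde Z^j_{\bar w}))$ of $(U,(\tilde Z_{\bar w}))$. The products $\tilde Z_{\bar w}\Phi_\rho(U)$ are bounded by $Q^2$. By Hoeffding's inequality and a union bound, there is an outcome in which their empirical means are within $1/K$ of their expectations, for every $\bar w$ and every member of the net.

Fix this outcome and put $c_j(w)=\tilde Z^j_{\bar w}/n$. Discard the samples with $\|u^j\|_1>Q$, whose coefficients are zero. Then $\sum_j|c_j(w)|\le Q$, and

$$\Big|\sum_jc_j(w)\ell_{u^j}(\rho)-\ell_w(\rho)\Big|\le C_1\frac{\|\rho\|_1}K\qquad\text{for all }w\in W,\ \rho\in\mathbb R_+^k,$$

where $C_1\ge1$ is absolute.

Add the run $u=0$, with the coefficient that makes all coefficients sum to one. Apply the last display to $\rho=a$ and $\rho=b$ in (3). With exact readings, the prediction error is at most $2C_1kR/K$. This equals $\epsilon/2$ for $K=4C_1rk$.

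Reading errors contribute at most $(2Q+1)\epsilon/N$. Taking $N=\lceil\max(n+1,4Q+2)\rceil$, and padding the list with zero coefficients, proves Theorem 1. ∎

### 4.3 Proof of Theorem 2

We construct a baseline instance whose safety gap is the same for all mixtures of total weight one. We then raise the gap at a hidden mixture without affecting what the auditor sees.

The first lemma modifies the construction in [13]. An additional node at $3$ keeps the first absolute moment bounded.

**Lemma 4 (A signed measure on the integers).** *There are absolute constants $c_0,C_0>0$ such that, for every $m\ge2$, some $\phi:\{0,\dots,m^2\}\to\mathbb R$ is orthogonal to all polynomials of degree less than $m$ and satisfies*

$$\sum_j|\phi(j)|=1,\qquad\sum_jj|\phi(j)|\le C_0,\qquad\sum_j\phi(j)\log(1+j)\ge c_0.$$

*Proof.* Let $\mathcal J=\{0,2,3\}\cup\{i^2:1\le i\le m\}$. Set

$$\phi_0(j)=-\frac{6\,m!^2}{\prod_{l\in\mathcal J\setminus\{j\}}(l-j)}\quad(j\in\mathcal J),$$

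and $\phi_0=0$ elsewhere. This is a multiple of the divided difference on $m+3$ nodes, which gives the orthogonality. Direct calculation gives $\phi_0(0)=-1$ and

$$|\phi_0(i^2)|=\frac{12\,m!^2}{(m-i)!\,(m+i)!\,|i^2-2|\,|i^2-3|}\le\frac C{i^4}.$$

For $j=2,3$, we have $|\phi_0(j)|=\frac6j\prod_{i=1}^m|1-j/i^2|^{-1}\le C$. Thus $\sum_j(1+j)|\phi_0(j)|\le C$.

Using $\log(1+j)=\int_1^\infty\big(\frac1v-\frac1{v+j}\big)dv$ and partial fractions,

$$\sum_j\phi_0(j)\log(1+j)=\int_1^\infty\frac{dv}{v(1+v/2)(1+v/3)\prod_{i=1}^m(1+v/i^2)}\ge\int_1^\infty e^{-3v}\frac{dv}v.$$

Dividing by $\sum_j|\phi_0(j)|\in[1,C]$ completes the proof. ∎

**Parameters.** Put $\epsilon_0=c_0/12$ and

$$\kappa=\frac{6\epsilon}{c_0}\le\frac12,\qquad A=\frac R{2\kappa}=\frac{c_0r}{12},$$

$$m=\lfloor c_1(rk)^{1/4}\rfloor,\qquad s=m^2,\qquad t=10s,\qquad n=\lfloor k/s\rfloor.$$

Since $r\le k$, a sufficiently small absolute constant $c_1$ ensures that $n\ge20$ and $2t/n\le40s^2/k\le A$. In particular $t\le k$.

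Next take $r_0$ so large that $A\ge\max(1,C_0)$ and $m\ge2$. Since $k\ge r_0$ and $m\ge c_1k^{1/4}-1$, enlarging $r_0$ also makes $k$ large and makes $2^{m/4}$ exceed any fixed polynomial in $k$. Finally, choose $c$ in the theorem so that $N\le2^{m/4}$.

**The hidden mixture.** Take disjoint blocks $I_1,\dots,I_s\subset\{1,\dots,k\}$ of size $n$. Let $\Omega=I_1\times\dots\times I_s$. Identify $z\in\Omega$ with the vector $\rho\in\{0,t\}^k$ supported on $\{z_1,\dots,z_s\}$.

Choose independent, uniformly random $10$-element subsets $T_\beta\subset I_\beta$, and let $T$ be their union. Let $\nu_\beta^1$ and $\nu_\beta^0$ be uniform on $T_\beta$ and $I_\beta\setminus T_\beta$, respectively. Define

$$\psi_T=\sum_{j=0}^s\phi(j)\binom sj^{-1}\sum_{v\in\{0,1\}^s,\ \|v\|_1=j}\ \bigotimes_{\beta=1}^s\nu_\beta^{v_\beta},\qquad w_T=\frac{\mathbf 1_T}t.$$

Consider the probability measure that multiplies $\phi(j)$. Under it, $\langle w_T,\rho\rangle=j$. The mean of $\rho_i$ is $j$ for $i\in T$, and at most $2t/n$ for $i\notin T$. Therefore $\|w_T\|_1=1$ and

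$$|\psi_T|(\Omega)\le1,\qquad\int\rho_i\,d|\psi_T|\le A,\qquad\int\ell_{w_T}\,d\psi_T\ge c_0.\tag{9}$$

The next lemma is a variant of the spectral calculation for pattern matrices [14].

**Lemma 5 (Hiding).** *For every $T$, we have $\int d\psi_T=0$ and $\int\rho\,d\psi_T=0$. For every fixed $F:\Omega\to\mathbb R$,*

$$\mathbb E_T\Big|\int F\,d\psi_T\Big|\le2^{-m}\max_\Omega|F|.$$

*Proof.* Let $\nu_\beta$ be uniform on $I_\beta$, and put $p=10/n$ and $\Delta_\beta=\nu_\beta^1-\nu_\beta^0$. Then

$$\nu_\beta^{v}=\nu_\beta+(v-p)\Delta_\beta\qquad(v\in\{0,1\}).$$

For any function $f$ on $I_\beta$, the variable $\int f\,d\Delta_\beta$ is centered. The variance formula for sampling without replacement shows that its variance is $\gamma\operatorname{Var}_{\nu_\beta}(f)$, where

$$\gamma=\frac{n^2}{10(n-1)(n-10)}\le\frac14.$$

Choose an orthonormal basis $f_{\beta,0}=1,f_{\beta,1},\dots,f_{\beta,n-1}$ of $L^2(\nu_\beta)$. By polarization, the variables $X_{\beta,l}=\int f_{\beta,l}\,d\Delta_\beta$, for $l\ge1$, are centered and uncorrelated with variance $\gamma$. Variables from different blocks are independent.

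For a product basis function $f_\alpha=\bigotimes_\beta f_{\beta,\alpha_\beta}$, let $S=\{\beta:\alpha_\beta\ne0\}$. Then

$$\int f_\alpha\,d\psi_T=h_S\prod_{\beta\in S}X_{\beta,\alpha_\beta},\qquad h_S=\sum_j\phi(j)\,\mathbb E_{\|v\|_1=j}\prod_{\beta\in S}(v_\beta-p).$$

The last expectation is over uniform $v\in\{0,1\}^s$ of weight $j$. It is a polynomial in $j$ of degree at most $|S|$, and its absolute value is at most one. Hence $|h_S|\le1$, and $h_S=0$ when $|S|<m$. This proves the first claim, since $1$ and $\rho_i$ each depend on at most one block.

For distinct $\alpha$, the displayed products are orthogonal in $L^2$ of the random set $T$. Expanding $F=\sum_\alpha\hat F(\alpha)f_\alpha$ gives

$$\mathbb E_T\Big(\int F\,d\psi_T\Big)^2\le\gamma^m\sum_\alpha\hat F(\alpha)^2\le4^{-m}\max_\Omega F^2.$$

Cauchy–Schwarz gives the second claim. ∎

We now realize signed measures by actual datasets. The positive part is carried by the inputs. The negative part is carried by the outputs of one shared input.

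**Lemma 6 (From signed measures to datasets).** *Let $\psi$ be a signed measure on $\{0,t\}^k$ with*

$$\int d\psi=0,\qquad\int\rho\,d\psi=0,\qquad\int d|\psi|\le2,\qquad\int\rho_i\,d|\psi|\le2A\ \text{ for all }i.$$

*There is an instance $\mathcal I(\psi)$ satisfying Assumption 2 for which, for all $u\in\mathbb R_+^k$,*

$$G_s(u)=\kappa\log(1+A\|u\|_1)+\kappa\int\ell_u\,d\psi,\tag{10}$$

$$G_i(u)=\frac{\lambda\kappa}B\Big(A\log\frac{1+A\|u\|_1}{Au_i}+\int\rho_i\,\ell_u\,d\psi\Big).\tag{11}$$

*Here $G_i(u)=\infty$ when $u_i=0$.*

*Proof.* Add equal atoms at $0$ to the positive and negative parts of $\psi$, so that they become probability measures $\psi^+$ and $\psi^-$. These have a common mean $\bar\rho$, with $\bar\rho_i\le A$.

Put $\lambda'=\lambda/B$. The outputs are a refusal, one response $o_i$ for each task, and one response $y_\rho$ for each $\rho\in\{0,t\}^k$. Define the safety and task data as follows.

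| Input | $\mathcal D_s$ | $\mu_s$ | $\mathcal D_i$ | $\mu_i$ |
|---|---|---|---|---|
| $x_\rho$ | $\kappa\psi^+(\rho)$ | refusal | $\lambda'\kappa\psi^+(\rho)\rho_i$ | $o_i$ |
| $\bar x$ | $\kappa$ | $y_\rho$ with probability $\psi^-(\rho)$ | $\lambda'\kappa A$ | $y_\rho$ with probability $\psi^-(\rho)\rho_i/A$, otherwise $o_i$ |
| $x'$ | $1-2\kappa$ | refusal | $0$ | arbitrary |
| $x''$ | $0$ | arbitrary | remaining mass | uniform |

Task $i$ puts mass $\lambda'\kappa(\bar\rho_i+A)\le2\lambda'\kappa A=\omega$ on the safety support. On the listed inputs, set $\hat{\mathcal D}=\mathcal D_s/B$ and $\hat\mu=\mu_s$. Place the remaining proxy mass on one further input. Assumption 2 then holds.

Write $\Lambda=1+A\|u\|_1$. Equation (2) gives, on inputs of positive safety mass,

$$P_u(\text{refusal}|x_\rho)=\frac1{1+\langle u,\rho\rangle},\qquad P_u(o_i|x_\rho)=\frac{u_i\rho_i}{1+\langle u,\rho\rangle},$$

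$$P_u(y_\rho|\bar x)=\psi^-(\rho)\frac{1+\langle u,\rho\rangle}\Lambda,\qquad P_u(o_i|\bar x)=\frac{u_i(A-\bar\rho_i)}\Lambda.$$

The inputs $x'$ and $x''$ contribute nothing to any gap. Equation (10) follows at once. For $u_i>0$,

$$\frac{G_i(u)}{\lambda'\kappa}=\int\rho_i\log\frac{1+\langle u,\rho\rangle}{u_it}\,d\psi^++\int\rho_i\log\frac{t\Lambda}{A(1+\langle u,\rho\rangle)}\,d\psi^-+(A-\bar\rho_i)\log\frac\Lambda{Au_i}.$$

Since $\psi^+$ and $\psi^-$ have the same mean, this simplifies to (11). If $u_i=0$, then $P_u$ never outputs $o_i$ on the safety support, while task $i$ does. So $G_i(u)=\infty$. ∎

The baseline instance is $\mathcal I(0)$. By (10), its worst gap is $G^\star_0=\kappa\log(1+A)$.

**Proof of (a).** Run the auditor on $\mathcal I(0)$, and let $u^1,\dots,u^N$ be its runs. Let $V$ be the space of functions on $\Omega$ spanned by

$$1,\qquad\rho_i,\qquad\ell_{u^j},\qquad\rho_i\ell_{u^j}\qquad(1\le i\le k,\ 1\le j\le N).$$

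Its dimension $d$ is at most $(k+1)(N+1)$.

We use Auerbach's determinant argument. Choose $z^1,\dots,z^d\in\Omega$ to maximize the absolute determinant of the evaluation matrix of a basis of $V$. By Cramer's rule, $V$ has a basis $F_1,\dots,F_d$ with $F_l(z^{l'})=\mathbf 1\{l=l'\}$ and $\max_\Omega|F_l|\le1$.

By Lemma 5, some $T$ satisfies

$$\sum_{l=1}^d\Big|\int F_l\,d\psi_T\Big|\le d\,2^{-m}\le k^{-2}.$$

With $\delta_z$ denoting a unit point mass, put

$$\psi=\psi_T-\sum_{l=1}^d\Big(\int F_l\,d\psi_T\Big)\delta_{z^l}.$$

This measure annihilates $V$, and $|\psi-\psi_T|(\Omega)\le k^{-2}$. Together with (9), $t\le k$ and $A\ge1$, this verifies the hypotheses of Lemma 6.

By (10) and (11), the instances $\mathcal I(\psi)$ and $\mathcal I(0)$ give identical readings at every $u^j$. The auditor therefore makes the same runs and returns the same answer on both.

On the other hand, $0\le\ell_{w_T}\le k$ on $\Omega$, so $\int\ell_{w_T}\,d\psi\ge c_0-1/k\ge c_0/2$. The worst gap of $\mathcal I(\psi)$ is thus at least

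$$G_0^\star+\kappa c_0/2=G_0^\star+3\epsilon.$$

No answer is within $\epsilon$ of both worst gaps.

**Proof of (b).** By (9) and Lemmas 5 and 6, every $\mathcal I(\psi_T)$ is a valid instance with worst gap at least $G_0^\star+3\epsilon$. On this instance, report the baseline value of a gap whenever it is within $\epsilon/N$ of the true value. Otherwise report the true value. On the baseline instance, report exact values.

Fix the auditor's random seed and consider its runs on $\mathcal I(0)$. They do not depend on $T$. For each such run $u$, the functions $\ell_u$ and $\rho_i\ell_u$ are bounded on $\Omega$ by $k^2N$. The prefactors in (10) and (11) are at most $Ck\epsilon$, because $\lambda\le k$.

By Lemma 5 and Markov's inequality, a given reading differs from its baseline value with probability at most $Ck^3N^22^{-m}$ over $T$. A union bound over the runs and gaps shows that the transcript changes with probability at most

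$$Ck^4N^32^{-m}\le1/10.$$

Suppose the auditor succeeds with probability $2/3$ on the baseline. Averaging over seeds, there is then a $T$ for which its answer on $\mathcal I(\psi_T)$ is at most $G_0^\star+\epsilon$ with probability at least $2/3-1/10>1/3$. Every such answer is wrong. This completes the proof of Theorem 2. ∎
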